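\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\ga}{\alpha}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quantizers with rectangular cells for product distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantizers constructed by Roychowdhury for a nonuniform distribution on a Sierpi\'nski carpet have rectangular cells, which arise from successive axis-parallel cuts. That distribution is a product measure. We ask how much such cells can lose for an arbitrary product probability measure on $\R^d$, $d\geq 2$, with finite second moment. We prove that, for every $n$, $n$ rectangles come within a factor $C^d$ of the $n$th quantization error, and $Cn$ rectangles come within a factor $C\log d$. Here $C$ is an absolute constant. The order $\log d$ is best possible. Without independence the second statement is false, and the first is known to be false for $d\geq 3$.
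\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many points while keeping the mean squared error small. Accounts of the theory can be found in \cite{GL, GN}. Let $P$ be a Borel probability measure on $\R^d$ with finite second moment. For a finite nonempty set $\ga\subset\R^d$ put
\[V(P;\ga)=\int \dist(x,\ga)^2\,dP(x),\qquad V_n=V_n(P)=\inf\{V(P;\ga): \card(\ga)\leq n\}.\]
The number $V_n$ is the $n$th \emph{quantization error}, and a minimizer is an \emph{optimal set of $n$-means}.

The Voronoi cells of an optimal set are convex polyhedra, and we want to compare them with much simpler cells. A \emph{guillotine partition} is obtained from $\{\R^d\}$ by repeatedly replacing one piece $A$ by $A\cap\{x_i\in H\}$ and $A\cap\{x_i\notin H\}$, where $i$ is a coordinate and $H$ is a half-line. Its pieces are \emph{rectangles}, that is, products of intervals. The \emph{error} of a partition is $\sum_A\int_A\|x-a(A)\|^2dP$, where $a(A)$ is the centroid of $A$ and null pieces are ignored. Let $G_n=G_n(P)$ be the infimum of the errors of guillotine partitions with at most $n$ pieces. Clearly $V_n\leq G_n$.

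Roychowdhury \cite{R} studied the self-similar measure which gives the weights $\frac18,\frac18,\frac38,\frac38$ to the four corner squares of side $\frac13$ of the unit square; equal weights were treated in \cite{CR}. Every quantizer constructed in \cite{R} divides the carpet as a guillotine partition does. These partitions need not be grids: for three-means, the two lower squares share a cell and the two upper squares have one each. The measure is the product of two different Cantor distributions, and the self-affine measure left open at the end of \cite{R} is a product as well. This suggests a question. \emph{Is independence of the coordinates, without any self-similarity, separation or regularity, enough to make rectangular cells nearly optimal for every $n$?}

For general measures, the ratio $G_n/V_n$ is the price of explainability for $n$-means, introduced by Dasgupta, Frost, Moshkovitz and Rashtchian \cite{DFMR}. The closest earlier work is that of Charikar and Hu \cite{CH}. They showed that its worst value in $\R^d$ is $n^{1-2/d}$ up to powers of $\log n$, so that it is unbounded for each $d\geq3$, and they obtained the bound $O(\log n\log\log n)$ in the plane. The bound $O(n\log\log n)$ holds in all dimensions \cite{GPSY}. Makarychev and Shan \cite{MS} reached the ratio $O(\delta^{-1}\log^2n\log\log n)$ with $(1+\delta)n$ pieces, and showed that this is almost optimal. In quantization theory, adaptive dyadic partitions give the correct upper quantization dimension of every compactly supported measure \cite{KNZ}. Also, dithered scalar quantization with entropy coding loses a bounded number of bits per coordinate \cite{Z}, which corresponds to a factor exponential in $d$ in the number of cells. To our knowledge, the question above has not been considered.

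In this paper we answer it affirmatively. We show that there is an absolute constant $C$ such that, for all $d\geq2$, all $n\geq1$ and every product probability measure $P=P_1\times\cdots\times P_d$ with finite second moment,
\[G_n(P)\leq C^d\,V_n(P)\qquad\text{and}\qquad G_{Cn}(P)\leq C\log d\; V_n(P).\]
The first inequality is Theorem~\ref{Th1}. In the plane it gives one constant for all product measures and all $n$. The second is Theorem~\ref{Th2}, and it spends a bounded number of extra bits in total. In Section~5 we show that $\log d$ is the right order, already for Cantor dusts, and that without independence it would have to be replaced by at least a multiple of $d$. We also show that grids lose a power of $n$ for the measure of \cite{R}. We do not determine the best dependence on $d$ in the first inequality.

Several ingredients of the proofs are adapted from elsewhere. Cells built around doubling points of an arbitrary measure, and cells with thin boundaries, come from harmonic analysis \cite{C, DM}. Balancing mass against squared radius is standard in adaptive approximation and facility location \cite{KNZ, MP}. Lemma~\ref{weights}$(i)$ is modeled on the dual description of the rate distortion function \cite{B}.

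\section{Preliminaries}

We write $A\lesssim B$ if $A\leq CB$ for an absolute constant $C$; in particular $C$ does not depend on $d$. For a measure $\nu$ and a set $A$ with $\nu(A)>0$, the conditional distribution is denoted by $\nu_A$. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. Balls $B(x,r)$ are closed.

\begin{lemma}\label{finite}
Fix $d,m,n$ and $L$. If $G_m(P)\leq LV_n(P)$ for all finitely supported product probability measures on $\R^d$, then the same is true for all those with finite second moment.
\end{lemma}

\begin{proof}
Let $X$ have distribution $P$. Choose nondecreasing functions $f_i$ with finite range such that $f(x)=(f_i(x_i))_i$ satisfies $E\|X-f(X)\|^2\leq\varepsilon^2$. The distribution $Q$ of $f(X)$ is a finitely supported product. The preimage under $f$ of a guillotine partition is a guillotine partition. Hence $\sqrt{G_m(P)}\leq\sqrt{G_m(Q)}+\varepsilon$, while $\sqrt{V_n(Q)}\leq\sqrt{V_n(P)}+\varepsilon$. Let $\varepsilon\to0$.
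\end{proof}

\begin{note}
By Lemma~\ref{finite}, in the proofs of Sections~3 and~4 we take $P=P_1\times\cdots\times P_d$ to be finitely supported, and $\nu$ stands for any one of its marginals. We assume that $\supp P$ has more than $n$ points, since otherwise $G_n=0$. If positive numbers $r_j$ satisfy $r_{j+1}\leq r_j/2$, summing a geometric series under the integral gives
\begin{equation}\label{geo}
\sum_j r_j^2\,P\{x:\dist(x,\ga)\geq r_j\}\leq 2V(P;\ga).
\end{equation}
\end{note}

\section{Quantizers with $n$ rectangular cells for all $n\geq1$}

In this section we attach a weight to each point of $\supp P$, and show that both $G_n$ and $V_n$ are comparable to the sum of all but the $n$ largest weights.

Put $\rho_k=100^{-k}$, $g_k(x)=\nu(B(x,\rho_k))$ and $M=8\cdot10^4$. Call $x\in\R$ \emph{$k$-high} if $g_k(y)<100g_k(x)$ whenever $|y-x|\leq10\rho_k$; this forces $g_k(x)>0$. Call $z\in\supp\nu$ a \emph{$k$-peak} if
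\begin{equation}\label{peak}
\nu(B(z,8\rho_l))\leq M\nu(B(z,3\rho_{l+1}))\quad\text{for all }l\geq k.
\end{equation}

\begin{lemma}\label{high}
Every $k$-high point is within $2\rho_k$ of a $k$-peak.
\end{lemma}

\begin{proof}
Let $x$ be $k$-high. Some $y\in B(x,\rho_k)$ has $g_{k+1}(y)\geq g_k(x)/100$. If $y$ is not $(k+1)$-high, some $y'\in B(y,10\rho_{k+1})$ has $g_{k+1}(y')\geq g_k(x)$. This $y'$ is $(k+1)$-high, because $g_{k+1}\leq g_k<100g_k(x)$ on $B(y',10\rho_{k+1})$.

Starting from $x_k=x$, we thus obtain $l$-high points $x_l$ with $|x_{l+1}-x_l|\leq1.1\rho_l$ and $g_{l+1}(x_{l+1})\geq g_l(x_l)/100$. They converge to a point $z\in\supp\nu$, and $|z-x_l|\leq2\rho_l$. The ball $B(z,8\rho_l)$ is covered by eight balls of radius $\rho_l$ centered within $9\rho_l$ of $x_l$. So its mass is at most $800g_l(x_l)\leq Mg_{l+1}(x_{l+1})\leq M\nu(B(z,3\rho_{l+1}))$.
\end{proof}

Fix $k_0$ such that $\rho_{k_0}$ exceeds the diameter of $\supp P$. Choose sets $Z_{k_0}\subset Z_{k_0+1}\subset\cdots$, where $Z_k$ is a maximal $\rho_k$-separated set of $k$-peaks. Then $Z_{k_0}$ is a single point, and $Z_k=\supp\nu$ for large $k$. By Lemma~\ref{high}, every $k$-high point is at distance less than $3\rho_k$ from $Z_k$.

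\begin{lemma}\label{cells}
There are partitions $\{I_k(z):z\in Z_k\}$, $k\geq k_0$, of $\supp\nu$ into sets of consecutive points, each refining the preceding one, such that $I=I_k(z)$ contains $z$ and satisfies

$(i)$ $\nu(I)\leq3\nu(B(z,8\rho_k))$;

$(ii)$ $\nu(I\cap(s+12\rho_k,\infty))\leq\nu([s,s+12\rho_k])$ for all $s\geq z$, and the mirror image of this inequality for all $s\leq z$.
\end{lemma}

\begin{proof}
For large $k$ take singletons. Suppose that the cells of generation $k+1$ are given, and write $\rho=\rho_k$ and $g=g_k$. Say that $x$ \emph{climbs left} if $g(y)\geq100g(x)$ for some $y\in[x-10\rho,x)$, and define \emph{climbs right} symmetrically.

Let $z<z'$ be consecutive in $Z_k$, and let $U=[z+3\rho,z'-3\rho]$. No point of $U$ is $k$-high, so each climbs in some direction. There are no $x\leq y$ in $U$ such that $x$ does not climb left and $y$ does not climb right. Indeed, $g(x)$ would be positive, so a maximum point of $g$ on $[x,y]$ would climb to a point outside $[x,y]$, and $x$ or $y$ would climb to the same point. Hence, if $U\neq\emptyset$, there is $t\in U$ such that the points of $U$ below $t$ climb left and those above $t$ climb right. If $U=\emptyset$, put $t=(z+z')/2$. Assign $I_{k+1}(\zeta)$ to $z$ if $z\leq\zeta\leq t$, and to $z'$ if $t<\zeta\leq z'$. If $z=\max Z_k$, the same argument shows that every $x\geq z+3\rho$ climbs left, and we put $t=\infty$. Treat $\min Z_k$ symmetrically. Let $I=I_k(z)$ be the union of the cells assigned to $z$.

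We claim that
\begin{equation}\label{tail}
\nu(I\cap(x+\rho,\infty))\leq\max_{[x-10\rho,\,x]}g\qquad\text{for }x\geq z+3\rho.
\end{equation}
The set $I\cap(t,\infty)$ lies in one cell $I_{k+1}(\zeta)$ with $\zeta\leq t$. So $(ii)$ for generation $k+1$ gives
\begin{equation}\label{tail2}
\nu(I\cap(s+0.12\rho,\infty))\leq\nu([s,s+0.12\rho])\qquad\text{for }s\geq t.
\end{equation}
This proves \eqref{tail} for $x\geq t$. For $z+3\rho\leq x<t$, let $H(x)=\max_{[x,t)}g$. A maximum point climbs left, so $H(x)\leq\frac1{100}\max_{[x-10\rho,x)}g$. In particular $H$ drops by a factor of at least $100$ over each step of length $10\rho$. The balls $B(x+j\rho/2,\rho)$ with $j\geq0$ and $x+j\rho/2<t$ cover $[x,t+\rho/2]$. Together with \eqref{tail2}, this yields
\[\nu(I\cap[x,\infty))\leq2\nu([x,t+\rho/2])\leq42H(x),\]
and \eqref{tail} follows. Its mirror image is proved in the same way. Taking $x=z+3\rho$, and its mirror image, gives $(i)$. Taking $x=s+11\rho$ gives $(ii)$.
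\end{proof}

For distinct $x,y\in\supp\nu$ put $u(x,y)=\rho_k$, where $k$ is the last generation in which they share a cell, and put $u(x,x)=0$. This is an ultrametric. A cell can be far longer than $\rho_k$, so $u$ need not dominate the Euclidean distance. The next lemma shows that it does so on average.

\begin{lemma}\label{variance}
If $J$ is an interval with $\nu(J)>0$ and $b\in\supp\nu$, then $\Var(\nu_J)\lesssim\int u(x,b)^2d\nu_J(x)$.
\end{lemma}

\begin{proof}
Let $X,Y$ be independent with distribution $\sigma=\nu_J$. Put $t_0=\frac34$ and $t_j=2^{-j}$ for $j\geq1$. Choose $x_0\leq x_1\leq\cdots$ in $\supp\sigma$ with $\sigma((x_j,\infty))\leq t_j\leq\sigma([x_j,\infty))$. We claim that
\[\delta_j:=x_{j+1}-x_j\leq72\,u(x_0,x_{j+2})\qquad(j\geq1).\]
Otherwise $x_0$ and $x_{j+2}$ lie in a cell $I_k(z)$ with $\delta_j>72\rho_k$. Then $(x_j,x_{j+1})$ contains three disjoint closed intervals of length $12\rho_k$ on the same side of $z$. Both $[x_0,x_j]$ and $[x_{j+1},x_{j+2}]$ have $\sigma$-mass at least $2^{-j-2}$. By Lemma~\ref{cells}$(ii)$, so does each of the three intervals. This contradicts $\sigma((x_j,x_{j+1}))\leq2^{-j-1}$.

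Now $u(X,Y)\geq u(x_0,x_{j+2})$ when $X\leq x_0$ and $Y\geq x_{j+2}$, an event of probability at least $2^{-j-4}$. As $u(x_0,x_{j+2})$ is nondecreasing in $j$, we get $\sum_{j\geq1}2^{-j}\delta_j^2\lesssim Eu(X,Y)^2$. By Young's convolution inequality,
\[E(X-x_1)_+^2\leq\sum_{j\geq1}2^{-j}(\delta_1+\cdots+\delta_j)^2\lesssim\sum_{j\geq1}2^{-j}\delta_j^2\lesssim Eu(X,Y)^2.\]
The mirror argument, with the same median $x_1$, bounds $E(x_1-X)_+^2$. Finally, $u(X,Y)^2\leq u(X,b)^2+u(Y,b)^2$.
\end{proof}

Apply the construction to each marginal. For the rest of this section, $Z_k$ is the product of the $d$ sets of peaks, a \emph{cell} of generation $k$ is a product of cells of generation $k$, and $u$ is the maximum of the $d$ ultrametrics. Balls are taken in the norm $\|\cdot\|_\infty$.

Let $z_1$ be the point of $Z_{k_0}$, and put $\rho(z_1)=\infty$. For any other $z\in\supp P$, let $k$ be least with $z\in Z_k$, and put
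\[\rho(z)=\rho_k,\qquad e(z)=\rho(z)^2P(B(z,\rho(z))).\]
List these points as $z_2,z_3,\dots$ in nonincreasing order of $e$, and put $E_n=\sum_{m>n}e(z_m)$. By separation and \eqref{peak}, for $z\neq z'$ and $0<r\leq\rho(z)$,
\begin{equation}\label{SD}
\|z-z'\|_\infty\geq\min\{\rho(z),\rho(z')\},\qquad P(B(z,2r))\leq M^dP(B(z,r)).
\end{equation}

\begin{prop}\label{upper}
$G_n\lesssim d\,3^dM^{3d}E_n$.
\end{prop}

\begin{proof}
Let $\beta=\{z_1,\dots,z_n\}$. Suppose that a rectangle $A$ contains a cell $Q$, and $\emptyset\neq A\cap\beta\subset Q$. Initially $A=\R^d$ and $Q=\supp P$. The children of $Q$ form a grid. As long as a piece of $A$ contains two children which meet $\beta$, separate them by an axis-parallel cut which splits no child. Each resulting piece contains exactly one child which meets $\beta$, and we repeat the procedure there. We end with a guillotine partition into $n$ pieces, each containing one point of $\beta$. By construction, if $x\in\supp P$ shares its piece with $b\in\beta$, then $u(x,b)=u(x,\beta)$.

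On a rectangle, the conditional distribution is a product of marginals conditioned on intervals. Lemma~\ref{variance} therefore gives $G_n\lesssim d\int u(x,\beta)^2dP$.

The maximal cells which miss $\beta$ partition $\supp P\setminus\beta$. Let $Q$ be one of them, of generation $k$, and let $z$ be its point in $Z_k$. Then $z\notin\beta$, $\rho(z)\geq\rho_k$, and $u(x,\beta)=100\rho_k$ on $Q$. By Lemma~\ref{cells}$(i)$ and \eqref{SD}, $\rho_k^2P(Q)\leq3^dM^{3d}e(z)$. Summing over $Q$ completes the proof.
\end{proof}

\begin{prop}\label{lower}
$E_n\lesssim M^{3d}V_n$.
\end{prop}

\begin{proof}
Let $\card(\ga)\leq n$, and let $\delta(x)\leq\dist(x,\ga)$ be the distance from $x$ to $\ga$ in the norm $\|\cdot\|_\infty$. Call $z\in\supp P$ \emph{far} if $\delta(z)\geq\rho(z)/2$. For the far points with $\rho(z)=\rho_k$, the balls $B(z,\rho_k/4)$ are disjoint, and $\delta\geq\rho_k/4$ on them. By \eqref{SD} and \eqref{geo}, the far points have total weight $\lesssim M^{2d}V(P;\ga)$.

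Divide the other points into at most $n$ groups according to a nearest point of $\ga$. If $z\neq z'$ are in one group and $\rho(z')\leq\rho(z)$, then $\rho(z')\leq\|z-z'\|_\infty\leq\delta(z)+\rho(z')/2$. Hence
\[\rho(z')\leq2\delta(z)<\rho(z)\quad\text{and}\quad B(z',\rho(z'))\subset B(z,4\delta(z)).\]
So the values of $\rho$ in a group are distinct. Call the member $z$ with the largest value the \emph{leader}. The remaining members have total weight at most
\[5\delta(z)^2P(B(z,4\delta(z)))\leq20M^{3d}\int_{B(z,\delta(z)/2)}\delta(x)^2\,dP(x).\]
The balls $B(z,\delta(z)/2)$ of distinct leaders $z,\tilde z$ are disjoint. For if they met, then $\delta(z)$ and $\delta(\tilde z)$ would be within a factor $3$ of each other, and
\[\|z-\tilde z\|_\infty\leq2\min\{\delta(z),\delta(\tilde z)\}<\min\{\rho(z),\rho(\tilde z)\},\]
contrary to \eqref{SD}. Thus all the points which are not leaders have total weight $\lesssim M^{3d}V(P;\ga)$. There are at most $n$ leaders and $z_1$ is one of them, so this total is at least $E_n$.
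\end{proof}

Propositions~\ref{upper} and~\ref{lower}, with Lemma~\ref{finite}, prove the following theorem.

\begin{theorem}\label{Th1}
There is an absolute constant $C$ such that $G_n(P)\leq C^dV_n(P)$ for all $n,d\geq1$ and every product probability measure $P$ on $\R^d$ with finite second moment.
\end{theorem}

\section{Quantizers with $Cn$ rectangular cells for all $d\geq2$}

The preceding argument loses a constant factor in every coordinate. We now use different cells, for which the main one-dimensional estimate loses only a factor $1+O(1/d)$. Throughout this section $d\geq2$, balls are Euclidean, and
\[\gamma=10^{-3},\quad\Lambda=4\cdot112^2/\gamma,\quad K=21\Lambda,\quad\eta=1/(400\Lambda),\quad\rho_j=K^{-j}.\]
Put $N_j(t)=[t-2\eta\rho_j,t+2\eta\rho_j]$. Call $t\in\R$ \emph{$j$-thin} if on one side of $t$, and within distance $\rho_j/8$ of it, there are two intervals at distance at least $\rho_j/56$ from each other, each of mass at least $\Lambda\nu(N_j(t))$.

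\begin{lemma}\label{cuts}
For any integer $j_0$ there are sets $T_{j_0}\subset T_{j_0+1}\subset\cdots$ such that $T_j$ divides $\R$ into intervals with lengths in $[\rho_j/4,\rho_j]$, and each $t\in T_j$ is $l$-thin for all $l\geq j$.
\end{lemma}

\begin{proof}
Divide an interval of length $\rho_j/8$ into seven equal half-open blocks, and divide the lightest block into $\Lambda$ equal half-open parts. The closed middle third of the lightest part has length $\rho_j/(168\Lambda)=\rho_{j+1}/8$. For $t$ in this middle third, $N_j(t)$ lies in that part. On one side of the lightest block there are at least three blocks, and the first and third of them show that $t$ is $j$-thin. Iterating, we find in every interval of length $\rho_j/8$ a point which is $l$-thin for all $l\geq j$. Now take $T_j\supset T_{j-1}$ to be a maximal $\rho_j/4$-separated set of such points.
\end{proof}

No point of $T_j$ is an atom, since an atom is not $l$-thin for large $l$. We take $j_0$ such that $\eta\rho_{j_0}$ exceeds the diameter of $\supp P$; then $\supp\nu$ lies in one component of $\R\setminus T_{j_0}$. The components of $\R\setminus T_j$ of positive mass are the \emph{intervals of generation $j$}. For such an interval put $v(I)=\Var(\nu_I)/\rho_j^2\leq\frac14$.

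Let $t\in T_j$ and $\nu(N_j(t))>0$. The two intervals in the definition of thinness lie in an interval $J$ of generation $j$ adjacent to $t$, which we call the \emph{host} of $t$. One of the two is at distance at least $\rho_j/112$ from any given point. Consequently
\begin{equation}\label{host}
\begin{gathered}
\nu(N_j(t))\leq\tfrac\gamma4\,v(J)\nu(J),\\
\nu\{x\in J:|x-c|\geq\rho_j/112\}\geq\nu(N_j(t))\quad\text{for all }c\in\R.
\end{gathered}
\end{equation}
Also, for $I$ of generation $j$ and any $c\in\R$,
\begin{equation}\label{anti}
\int e^{-(x-c)^2/\rho_j^2}\,d\nu_I(x)\leq1-v(I)/2.
\end{equation}
To see this, move $c$ to the nearest point of $\overline I$, and use $e^{-y}\leq1-y/2$ on $[0,1]$.

For $I$ of generation $j$, let $I=I^{(j)}\supset I^{(j+1)}\supset\cdots$ be obtained by always passing to the heaviest child, the leftmost in case of a tie. This chain shrinks to an atom $z(I)$. Put $h_I=\rho_l$ on $I^{(l)}\setminus I^{(l+1)}$, and $h_I(z(I))=0$.

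\begin{lemma}\label{heavy}
$\int h_I^2\,d\nu_I\lesssim\Var(\nu_I)$.
\end{lemma}

\begin{proof}
Let $c$ be the mean of $\nu_I$, $m_l=\nu(I^{(l)}\setminus I^{(l+1)})$ and $B_l=B(c,\eta\rho_{l+1})$. We claim that $\nu(I\setminus B_l)\geq m_l/(8K)$. Suppose $m_l>0$. Since $I^{(l)}$ has at most $4K$ children, two of them have mass at least $m_l/(4K)$. If one of these has half of its mass outside $B_l$, the claim holds. Otherwise $B_l$ has mass at least $m_l/(4K)$ and contains a point $t\in T_{l+1}$ between the two children. Then $B_l\subset N_{l+1}(t)$, the host of $t$ lies in $I$, and \eqref{host} proves the claim. Multiply by $\rho_l^2$ and sum as in \eqref{geo}.
\end{proof}

For intervals of the same generation, write $I\prec J$ if they are adjacent and $\nu(I)\leq\nu(J)$. Put
\[p(I)=\sum_{J\succ I}v(J)\leq\tfrac12,\qquad\tilde\nu_I=(1-2\gamma p(I))\nu_I+2\gamma\sum_{J\succ I}v(J)\nu_J.\]
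These quantities are needed because the mass of a light interval may be concentrated next to a heavier neighbor. Let $\varphi_j(y)=e^{-y^2/\rho_j^2}$ for $|y|<\eta\rho_j$, and $\varphi_j(y)=d^{-1}e^{-y^2/\rho_j^2}$ otherwise.

\begin{lemma}\label{weights}
With sums taken over the intervals of generation $j$, and with $C_0$ an absolute constant,

$(i)$ $\sum_Ie^{v(I)/2-\gamma p(I)}\int\varphi_j(x-c)\,d\nu_I(x)\leq1+C_0/d$ for all $c\in\R$;

$(ii)$ $\sum_Ie^{v(I)/4+\gamma p(I)}\,\tilde\nu_I\leq\sum_Ie^{v(I)/2-\gamma p(I)}\,\nu_I$;

$(iii)$ $\sum_Ie^{\gamma(p(I)-10v(I))}\,\nu(I)\,\tilde\nu_I\leq\nu$.
\end{lemma}

\begin{proof}
$(i)$ The intervals have length at least $\rho_j/4$, so the region $|x-c|\geq\eta\rho_j$ contributes at most $C_0/d$. We show that the region $|x-c|<\eta\rho_j$ contributes at most $1$. By \eqref{anti}, the term of $I$ is at most $e^{-\gamma p(I)}$, which suffices if only one term is nonzero. Otherwise there are exactly two nonzero terms, belonging to intervals $I,J$ with a common endpoint $t$, and the region lies in $N_j(t)$. Let $J$ be the host. By \eqref{host}, its term is at most $\gamma v(J)/2$. If $\nu(I)>\nu(J)$, the same bound holds for $I$. If not, then $I\prec J$, and the term of $I$ is at most $e^{-\gamma v(J)}\leq1-\gamma v(J)/2$.

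$(ii)$ Write $v=v(J)$ and $p=p(J)$. As $J$ has at most two neighbors, the coefficient of $\nu_J$ on the left is at most $e^{v/4-\gamma p}+5\gamma v\leq e^{v/2-\gamma p}$.

$(iii)$ Since $I\prec J$ implies $\nu(I)\leq\nu(J)$, the coefficient of $\nu(J)\nu_J$ is at most $e^{-10\gamma v}+5\gamma v\leq1$.
\end{proof}

Apply the construction to each marginal. A \emph{box of level $j$} is a product $w=I_1\times\cdots\times I_d$ in which, for some $0\leq i<d$, the first $i$ sides have generation $j+1$ and the others have generation $j$. Its \emph{children} are obtained by subdividing $I_{i+1}$. If $i=0$, we call $w$ a \emph{cube of generation $j$}. The boxes form a tree, whose root is the only cube of generation $j_0$. Put
\[v(w)=\sum_lv(I_l),\qquad R(w)=(1+v(w))\rho_j^2.\]
Then $\int\|x-a(w)\|^2dP_w\leq R(w)$. If $w^-$ is the parent of $w$, then $R(w)\lesssim R(w^-)\lesssim R(w)$.

Let $\lambda>0$, and suppose that $j_0$ has been chosen so that also $\rho_{j_0}^2\geq\lambda$. Declare the root \emph{active}, and declare a child $w$ of an active box active if $P(w)R(w^-)\geq\lambda$. Only finitely many boxes are active. Let $\mathcal D$ be the set of inactive children of active boxes. These boxes are disjoint, they cover $\supp P$, and each satisfies $P(w)R(w)\lesssim\lambda$. Put
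\[S=\sum_{w\in\mathcal D}P(w)R(w).\]

\begin{prop}\label{tree}
There is $N\lesssim S/\lambda$ such that $G_N\lesssim S$.
\end{prop}

\begin{proof}
We build a guillotine partition in which each piece contains an active box, and is said to \emph{carry} it. At first $\R^d$ carries the root. If a carried box has active children, cut its piece once between each two consecutive active children, and let each resulting piece carry the active child in it. No cut is made if there is only one. In the end the pieces carry the $N$ active boxes without active children. Each of these boxes has $P(w)R(w)\gtrsim\lambda$, and all its children are in $\mathcal D$. So $N\lambda\lesssim S$. Represent the piece carrying $I_1\times\cdots\times I_d$ by the point $(z(I_1),\dots,z(I_d))$.

Let $w\in\mathcal D$ and $x\in w\cap\supp P$, and let $y$ represent the final piece containing $x$. At some stage the piece containing $x$ carries $w^-$. Let $I$ be the $l$th side of $w^-$, and suppose $x_l\in I^{(m)}$. Whenever a box has an active child, its heaviest child is active. So, from this stage on, the $l$th side of the box carried by the piece of $x$ follows the chain of $I$ until it reaches $I^{(m)}$ or the construction stops. In both cases $y_l\in I^{(m)}$. Hence $|x_l-y_l|\leq h_I(x_l)$.

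The boxes $w$ and $w^-$ differ in one side only. Use $h_I^2\leq R(w^-)$ for that side and Lemma~\ref{heavy} for the others. This gives $\int_w\|x-y\|^2dP\lesssim P(w)R(w)$. Sum over $w$, and note that passing to centroids only lowers the error.
\end{proof}

\begin{prop}\label{key}
If $\card(\ga)\leq n$, then $S\lesssim\lambda n+V(P;\ga)\log d$.
\end{prop}

\begin{proof}
Put $r_j=\eta\rho_{j+1}/4$. Choose maximal $r_j$-separated subsets $\ga_j$ of $\ga$, $j\in\mathbb Z$, with $\ga_j\subset\ga_{j+1}$. Every point of $\ga$ is within $r_j$ of $\ga_j$. For $m\geq1$, let $\ga_{j,m}$ consist of the points of $\ga_j$ which have another point of $\ga_j$ within distance $K^m\rho_j$. Since $r_{j-m-3}>2K^m\rho_j$, distinct points of $\ga_{j,m}\cap\ga_{j-m-3}$ have distinct such neighbors, and these lie outside $\ga_{j-m-3}$. Hence $\card(\ga_{j,m})\leq2\card(\ga_j\setminus\ga_{j-m-3})$, and so
\begin{equation}\label{crowd}
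\sum_j\card(\ga_{j,m})\leq2(m+3)n.
\end{equation}
Call a box $w\in\mathcal D$ of level $j$ \emph{lonely} if at most one point of $\ga_j$ is within $10\sqrt{R(w)}$ of $a(w)$.

\smallskip
\emph{Step 1: lonely boxes.} Let $w$ be lonely, and write $R=R(w)$ and $v=v(w)$. The ball $F=B(a(w),2\sqrt R)$ has $P_w(F)\geq\frac34$. If no point of $\ga_j$ is within $10\sqrt R$ of $a(w)$, then $\dist(x,\ga)\geq\sqrt R$ on $F$. Otherwise let $c$ be the only such point. Then
\[\dist(x,\ga)\geq\min\{\sqrt R,\ \|x-c\|-r_j\}\qquad(x\in F).\]
By \eqref{anti} and independence, $\int e^{-\|x-c\|^2/\rho_{j+1}^2}dP_w\leq e^{-v/2}$. For $v\geq3$ this gives $P_w(B(c,\frac12\rho_{j+1}\sqrt v))\leq\frac12$. Thus $\dist(x,\ga)^2\gtrsim R$ on at least a quarter of the mass of $w$, unless $c$ exists and
\begin{equation}\label{narrow}
v<3\quad\text{and}\quad P_w(B(c,2r_j))>\tfrac12.
\end{equation}
As the boxes are disjoint, the lonely ones for which \eqref{narrow} fails contribute $\lesssim V(P;\ga)$ to $S$. Those which contain a point of $\ga$ contribute $\lesssim\lambda n$.

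Group the remaining lonely boxes according to the pair $(j,c)$. By \eqref{narrow}, a group contributes at most $8\rho_j^2P(B(c,2r_j))$. Take a box $w$ in the group. Since $c\notin w$ and $B(c,2r_j)$ meets $w$, some coordinate $c_l$ is within $2r_j$ of an endpoint $t$ of the $l$th side of $w$. So the $l$th projection of the ball lies in $N_{j+1}(t)$. Let $A$ be the product of the subset of the host given by \eqref{host}, for generation $j+1$ and the point $c_l$, with the projection of the ball on the other coordinates. Then $P(A)\geq P(B(c,2r_j))$ by independence, and $\rho_{j+1}/112\leq\|x-c\|\leq\rho_j$ on $A$.

The ball $B(c,2r_j)$ meets $F$, so $\|c-a(w)\|\leq3\sqrt R$, and all other points of $\ga_j$ are at least $7\rho_j$ from $c$. Therefore $\dist(x,\ga)\geq r_j$ on $A$, and the sets $A$ of different groups of level $j$ are disjoint. By \eqref{geo}, all the groups together contribute $\lesssim V(P;\ga)$.

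\smallskip
\emph{Step 2: passing to cubes.} Let $w\in\mathcal D$ have level $j$ and not be lonely. Divide it into cubes $q$ of generation $j+1$. We claim that
\begin{equation}\label{collision}
\sum_{q\subset w}P_w(q)^2e^{-v(q)/4}\leq e^{-v(w)/8}.
\end{equation}
Both sides factor over the coordinates, and for a side of generation $j+1$ the inequality is trivial. Let $I$ be a side of generation $j$, with children $I'$ and $\pi(I')=\nu_I(I')$. Writing the variance as half the mean squared distance between two independent samples, we get $v(I)\leq1-\sum\pi(I')^2+\sum\pi(I')^2v(I')$. Hence
\[\sum\pi(I')^2e^{-v(I')/4}\leq\sum\pi(I')^2(1-v(I')/8)\leq1-v(I)/8,\]
which proves \eqref{collision}. Call $q$ \emph{typical} if
\[\int\|x-a(w)\|^2dP_q\leq4R(w)\quad\text{and}\quad P_w(q)\leq4e^{v(q)/4-v(w)/8}.\]
By Markov's inequality, the typical cubes carry at least half of the mass of $w$. It remains to bound the sum of $f(q):=P(q)R(w)$ over the typical cubes of all boxes which are not lonely. Let $\mathcal Q_j$ be the set of those which come from boxes of level $j$. With $k=1+v(w)$,
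\begin{equation}\label{fq}
f(q)\lesssim\lambda e^{v(q)/4-k/8}.
\end{equation}

\smallskip
\emph{Step 3: test measures.} Let $p(q)$ be the sum of $p(I)$ over the sides of $q$, and put $s=s(q)=k+v(q)+p(q)$. If $p(q)\leq20(k+v(q))$, call $q$ \emph{ordinary}, and put $\sigma_q=P_q$ and $\omega(q)=e^{v(q)/2-\gamma p(q)}$. Otherwise call $q$ \emph{exceptional}, let $\sigma_q$ be the product of the measures $\tilde\nu_I$ of its sides, and put $\omega(q)=e^{v(q)/4+\gamma p(q)}$. In both cases \eqref{fq} and $\gamma=10^{-3}$ give
\begin{equation}\label{A}
f(q)\lesssim\lambda\,\omega(q)e^{-\gamma s/2}.
\end{equation}
Let $\Phi_j(x)=\prod_l\varphi_{j+1}(x_l)$. Multiplying Lemma~\ref{weights}$(i)$ and $(ii)$ over the coordinates, we obtain, for all $c\in\R^d$,
\begin{equation}\label{B}
\sum_{q\in\mathcal Q_j}\omega(q)\int\Phi_j(x-c)\,d\sigma_q(x)\leq2(1+C_0/d)^d\lesssim1.
\end{equation}
For exceptional $q$ we have $p(q)-10v(q)\geq s/3$, while $f(q)\leq s\rho_j^2P(q)$. So Lemma~\ref{weights}$(iii)$ gives
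\begin{equation}\label{C}
\sum_{q\in\mathcal Q_j\text{ exceptional}}f(q)\,\sigma_q\lesssim\rho_j^2\,P.
\end{equation}
The measure $\tilde\nu_I$ arises from $\nu_I$ by moving mass $2\gamma p(I)$ through a distance at most $2\rho_{j+1}$. Hence $\int\|x-a(w)\|^2d\sigma_q\leq9s\rho_j^2$ for every $q\in\mathcal Q_j$, and so
\begin{equation}\label{D}
\sigma_q\big(B(a(w),6\sqrt s\,\rho_j)\big)\geq\tfrac34.
\end{equation}

\smallskip
\emph{Step 4: summation.} For $q\in\mathcal Q_j$ put $b=\gamma s/(4\log d)$ and $\tau=r_j\sqrt{1+b}$. Call $q$ \emph{served} if $\sigma_q\{x:\dist(x,\ga)\leq\tau\}\geq\frac12$.

We have $R(w)\lesssim\tau^2\log d$. So an ordinary cube which is not served satisfies $f(q)\lesssim\log d\int_q\dist(x,\ga)^2dP$. The cubes are disjoint, and these contribute $\lesssim V(P;\ga)\log d$. By \eqref{C}, the exceptional cubes of $\mathcal Q_j$ which are not served contribute $\lesssim\rho_j^2P\{\dist(x,\ga)\geq r_j\}$. By \eqref{geo}, their total over all $j$ is $\lesssim V(P;\ga)$.

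Let $q$ be served, and put $m=\lceil s\rceil$. By \eqref{D}, there is a set of $\sigma_q$-mass at least $\frac14$ whose points $x$ are within $6\sqrt s\,\rho_j$ of $a(w)$ and within $2\tau$ of some $c\in\ga_j$. Such a point $c$ is within $8\sqrt s\,\rho_j$ of $a(w)$. As $w$ is not lonely, another point of $\ga_j$ is within $18\sqrt s\,\rho_j\leq K^m\rho_j$ of $c$. Thus $c\in\ga_{j,m}$. Moreover, $\|x-c\|^2\leq(\eta\rho_{j+1})^2(1+b)/4$. So at most $\lfloor(1+b)/4\rfloor\leq b/3$ coordinates have $|x_l-c_l|\geq\eta\rho_{j+1}$, and
\[\Phi_j(x-c)\geq e^{-\eta^2(1+b)/4}\,d^{-b/3}\gtrsim e^{-\gamma s/4}.\]
Together with \eqref{A}, this yields
\[f(q)\lesssim\lambda e^{-\gamma m/4}\sum_{c\in\ga_{j,m}}\omega(q)\int\Phi_j(x-c)\,d\sigma_q(x).\]
Sum first over $q$ with $j$ and $m$ fixed, using \eqref{B}, and then over $j$, using \eqref{crowd}. The served cubes contribute $\lesssim\lambda n\sum_{m\geq1}(m+3)e^{-\gamma m/4}\lesssim\lambda n$. This completes the proof.
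\end{proof}

\begin{theorem}\label{Th2}
There is an absolute constant $C\in\mathbb N$ such that
\[G_{Cn}(P)\leq C\log d\;V_n(P)\]
for all $n\geq1$, all $d\geq2$ and every product probability measure $P$ on $\R^d$ with finite second moment.
\end{theorem}

\begin{proof}
For finitely supported $P$, take $\lambda=V_n\log d/n$ and let $\ga$ be an optimal set of $n$-means. Proposition~\ref{key} gives $S\lesssim V_n\log d=\lambda n$. Proposition~\ref{tree} then gives $G_N\lesssim V_n\log d$ with $N\lesssim n$. Now apply Lemma~\ref{finite}.
\end{proof}

\section{Some results and observations}

We first show that the order $\log d$ in Theorem~\ref{Th2} cannot be improved, even if arbitrary partitions into rectangles are admitted.

\begin{prop}\label{sharp}
Let $m\geq2$, $d=2^m-1$ and $n=2^{d-m}$. Let $P$ be the $d$-fold product of the Cantor distribution on $[0,1]$ with two equal weights and ratio $s=1/d$. For $1\leq L\leq d+1$, every partition into at most $Ln$ rectangles has error at least $\frac19\log_2\big(\frac{d+1}L\big)V_n(P)$.
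\end{prop}

\begin{proof}
A vector with distribution $P$ can be written as $(1-s)U+sY$, where $U$ is uniform on $\{0,1\}^d$, and $Y$ is independent of $U$ with distribution $P$. The Hamming code has $n$ words, and every vertex of $\{0,1\}^d$ is within distance $1$ of one of them. The points $(1-s)c+sEY$, with $c$ in the code, show that $V_n\leq(1-s)^2+s^2d/4\leq1$.

Given $Y$, the rectangles divide $\{0,1\}^d$ into at most $Ln$ subcubes. A subcube of dimension $j$ has mass $2^{j-d}$ and variance $j/4$. The entropy of this partition is at most $\log_2(Ln)$, so the mean of $j$ is at least $m-\log_2L$. The error is therefore at least $(1-s)^2(m-\log_2L)/4$, and $1-s\geq\frac23$.
\end{proof}

Other dimensions are reached by appending constant coordinates. Next we show that independence is needed in Theorem~\ref{Th2}; for Theorem~\ref{Th1} with $d\geq3$ this follows from \cite{CH}. The example is of the kind used in \cite{DFMR}.

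\begin{prop}
For every $L\geq1$ and all sufficiently large $d$, there are $n$ and a finitely supported probability measure $P$ on $\R^d$ such that $G_{\lfloor Ln\rfloor}(P)\geq10^{-4}d\,V_n(P)>0$.
\end{prop}

\begin{proof}
By the Gilbert bound there is a code in $\{0,1\}^d$ with $n\geq e^{d/8}$ words, at mutual Euclidean distances at least $\sqrt d/2$. Let $P$ be uniform on the $nd$ vertices adjacent to code words. Then $0<V_n\leq1$.

Suppose that a partition into at most $Ln$ rectangles has error less than $10^{-4}d$. Call a point of $\supp P$ \emph{matched} if the centroid of its rectangle is at distance less than $\sqrt d/4$ from its code word. By Markov's inequality, at least $0.99nd$ points are matched when $d$ is large. The matched points of one rectangle all belong to the same word $c$. If there are $s\geq2$ of them, the rectangle contains $c$ and at least $2^s$ vertices. So each $c$ has at most one such rectangle. Let $s_c$ be its number of matched points, or $0$ if there is none. Then $\sum s_c\geq0.99nd-Ln$ and $\sum2^{s_c}\leq2^d+n\leq2^{d+1}$. Jensen's inequality gives $n\leq2^{0.01d+L+1}$, which is false for large $d$.
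\end{proof}

We return to the carpet of \cite{R}. Its measure is $P=P_1\times P_2$, where $P_1$ and $P_2$ are the middle-third Cantor distributions with weights $(\frac12,\frac12)$ and $(\frac14,\frac34)$. It shows that guillotine partitions cannot be replaced in our theorems by \emph{grids}, that is, products of partitions of the axes.

\begin{prop}
For this measure there are $c,\varepsilon>0$ such that, for all $n$, every grid with at most $n$ cells has error at least $cn^\varepsilon V_n(P)$.
\end{prop}

\begin{proof}
For a strongly separated self-similar measure with weights $p_i$ and all ratios equal to $\frac13$, the error $V_n$ lies between two positive multiples of $n^{-2/D}$, where $q=D/(2+D)$ solves $\sum(p_i/9)^q=1$ (see \cite[Section~14]{GL}). Equivalently, $D$ equals the R\'enyi entropy $H_q(p)=(1-q)^{-1}\log_3\sum p_i^q$. For $P_1$, $P_2$ and $P$ this gives
\[D_1=\log_32,\qquad D_2=H_{q_2}(\tfrac14,\tfrac34),\qquad D=\log_32+H_q(\tfrac14,\tfrac34).\]
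Since $D_2\leq\log_32<D$, we have $q_2<q$. The R\'enyi entropy of a nonuniform vector is strictly decreasing in its order, so $D<D_1+D_2$. A grid with $n_1n_2\leq n$ cells has error at least $V_{n_1}(P_1)+V_{n_2}(P_2)\gtrsim n^{-2/(D_1+D_2)}$. Take $\varepsilon=2/D-2/(D_1+D_2)$.
\end{proof}

\begin{note}
We have used \cite{R} as motivation only, and none of its optimality statements. Its list of optimal sets needs a correction. Take the centroids of the two lower squares, and a scaled copy of its three-point set in each upper square. These eight points have error $\frac1{96}$, which is smaller than the value $\frac{31}{2592}$ given there for $V_8$.
\end{note}

\begin{remark}
For $d\geq2$, let $\kappa_d$ be the supremum of $G_n(P)/V_n(P)$ over all $n$ and all product probability measures on $\R^d$ with $0<V_n(P)<\infty$. Theorem~\ref{Th1} and Proposition~\ref{sharp} give $\log d\lesssim\kappa_d\leq C^d$. We do not know whether $\kappa_d\lesssim\log d$, that is, whether Theorem~\ref{Th2} remains true with exactly $n$ cells.
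\end{remark}

\end{document}
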